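# A Sharp Threshold for Localizing Many Randomly Placed, Overlapping Biclusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a noisy $n_1\times n_2$ matrix whose mean is a sum of $r$ overlapping biclusters, and ask how many of them can be localized. The noise is Gaussian. The biclusters are placed independently at random and have about $k_1\times k_2$ entries, where $n_1\asymp n_2\asymp n$, $k_1\asymp k_2\asymp k$ and $\log^6 n\ll k\ll n$. We take $r$ of order $n^2/(k\log(n/k))$, so that there are far more biclusters than rows and a typical entry lies in a growing number of them. Let $R$ be the entropy of the placement per entry and $s$ the signal-to-noise ratio per entry. We prove the following.

1. If the biclusters have equal strength and $R>\frac12\log(1+s)$, no procedure recovers more than a vanishing fraction of their rows and columns.
2. If instead $R<\frac12\log(1+s)$, a combinatorial procedure, which takes exponential time, recovers all but a vanishing fraction. The threshold is therefore the Shannon capacity of the Gaussian channel.
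3. For a fixed number of different strengths, we find the limit of the mutual information. Away from the transition points, we also determine which biclusters can be localized and how well the matrix can be denoised.

## 1 Introduction

A bicluster is a set of rows and a set of columns on which a data matrix has a shifted mean. One reason for preferring biclusters to ordinary clusters is that they may overlap. A gene takes part in many pathways, and its expression level adds up their effects. The plaid model of Lazzeroni and Owen [19] describes such data as a sum of layers, each supported on a bicluster.

Kolar, Balakrishnan, Rinaldo and Singh [17] showed that a single $k_1\times k_2$ bicluster of Frobenius norm $\beta$ can be localized once $\beta/\sigma$ is of order $\max_a\sqrt{k_a\log n_a}$. They left the analysis of multiple clusters open. We consider the statistical side of that problem: how many overlapping layers can a matrix hold before they can no longer be told apart?

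We observe

$$
A=\sum_{\ell=1}^r \mu_\ell\,u_\ell v_\ell'+\Delta,\qquad \mu_\ell=\frac{\beta_\ell}{\sqrt{k_1k_2}},\tag{1}
$$

where $\Delta\in\mathbb R^{n_1\times n_2}$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The vectors $u_\ell$ and $v_\ell$ are the indicators of unknown sets $K_1^\ell\subset[n_1]$ and $K_2^\ell\subset[n_2]$, and they form the columns of the matrices $U$ and $V$. Arbitrary placements are not identifiable, since two equally strong layers with the same rows can exchange columns. We make the following assumptions throughout, as $n_1\to\infty$.

- **(A1)** The entries of $U$ are Bernoulli($p_1$) and those of $V$ are Bernoulli($p_2$), where $p_a=k_a/n_a$. They are independent of each other and of $\Delta$.
- **(A2)** $n_1\asymp n_2$, $k_1\asymp k_2$, $k_1/n_1\to0$ and $k_1/\log^6n_1\to\infty$.
- **(A3)** The layers form a fixed number $q$ of groups. Group $g$ has $r_g$ layers with a common strength $\beta_g$ of either sign, and the following limits lie in $(0,\infty)$:

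$$
R_g=\lim\frac{r_g\,[k_1\log(n_1/k_1)+k_2\log(n_2/k_2)]}{n_1n_2},\qquad s_g=\lim\frac{r_g\beta_g^2}{\sigma^2n_1n_2}.\tag{2}
$$

All parameters other than $U$ and $V$ are known. The number $R_g$ is the entropy of group $g$ per matrix entry, and $\sigma^2s_g$ is the variance it adds to an entry. For example, if $n_1=n_2=n$ and $k_1=k_2=\sqrt n$, there are on the order of $n^{3/2}/\log n$ layers, and on the order of $\sqrt n/\log n$ of them cover a typical entry.

We measure the error on a set $\mathcal L$ of layers by the Hamming fraction

$$
d_{\mathcal L}=\min_{\pi}\frac{1}{|\mathcal L|(k_1+k_2)}\sum_{\ell\in\mathcal L}\Big(|\widehat K_1^{\pi(\ell)}\triangle K_1^\ell|+|\widehat K_2^{\pi(\ell)}\triangle K_2^\ell|\Big),\tag{3}
$$

where $\pi$ ranges over permutations of $\mathcal L$. Returning empty sets gives $\mathbb E\,d_{\mathcal L}=1$.

Write $C(s)=\frac12\log(1+s)$. Table 1 gives our results for one group, with $R=R_1$ and $s=s_1$.

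| Limit of | $R<C(s)$ | $R>C(s)$ |
|---|---|---|
| Best Hamming fraction | $0$ | $1$ |
| Mutual information per entry | $R$ | $C(s)$ |
| Best squared error per entry | $0$ | $\sigma^2s/(1+s)$ |
| | Theorems 2 and 4 | Theorems 1 and 4 |

*Table 1: Layers of equal strength, under (A1)–(A3).*

For several groups, the answer is governed by

$$
\Gamma(J)=\sum_{g\notin J}R_g+C(s_J),\qquad s_J=\sum_{g\in J}s_g,\qquad J\subset[q].\tag{4}
$$

Suppose that $\Gamma$ has a unique minimizer $J^*$. We show that the groups in $J^*$ are lost and all other groups can be localized. The lost groups are the weakest ones. Indeed, replacing $C$ by its tangent at $s_{J^*}$ shows that $J^*$ consists of the groups with $s_g/R_g<2(1+s_{J^*})$.

### 1.1 Related work

Sharp constants for one bicluster were obtained by Butucea, Ingster and Suslina [7]; see also Hajek, Wu and Xu [14]. Several submatrices are treated by Chen and Xu [9], Cai, Liang and Rakhlin [8], Banks et al. [4], and Dadon, Huleihel and Bendory [11]. In those papers the submatrices are disjoint, so that no entry mixes several of them.

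Model (1) is also a matrix factorization problem in which the number of factors exceeds the dimension. Factorization at rank proportional to the dimension has mostly been studied by the methods of statistical physics [16, 21]. For symmetric matrices with binary factors, Barbier, Camilli, Ko and Okajima [5] give numerical and mean-field evidence of an abrupt transition from a phase where only denoising is possible to one where the factors can be recovered. The rigorous formulas that we know of require either a rotationally invariant signal or a rank much smaller than the dimension, as in [6]. To our knowledge, ours is the first proof of a sharp recovery threshold for discrete factors whose number is at least proportional to both dimensions. All-or-nothing transitions for a single sparse signal were proved in [24, 23].

The closest analogue is the theorem of Joseph and Barron [15] that sparse superposition codes achieve capacity. It uses a dictionary of independent Gaussian vectors. Here the dictionary is the fixed family of all rectangles, whose members satisfy many linear relations, so that argument does not apply.

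Our proofs borrow several ideas:

- successive decoding [10], with a Gaussian score for non-Gaussian interference [18];
- the density-restoring partition of Göös, Pitassi and Watson [12];
- decoupling by conditioning [22];
- an entropy decrement argument in the spirit of Austin [2], which yields a property close to the entropic independence of [1].

Section 2 gives the lower bound and Section 3 the procedure that matches it. Section 4 treats mutual information and denoising, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Lower bound

A lost layer cannot be found even in part, and allowing a long list of guesses does not help.

**Theorem 1.** *Assume (A1)–(A3) and that $\Gamma$ has a unique minimizer $J^*$. Let $\Phi(A)$ be any list of at most $n_1n_2$ subsets of $[n_1]$, each of size at most $3k_1$. Then for every $g\in J^*$,*

$$
\frac1{r_gk_1}\sum_{\ell\text{ in group }g}\mathbb E\max_{S\in\Phi(A)}|S\cap K_1^\ell|\longrightarrow0 .
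$$

*The same holds for the columns.*

For one group with $R>C(s)$, a capacity count already rules out recovery of all the layers. Theorem 1 also rules out recovery of any fixed fraction of them.

## 3 Optimal combinatorial procedure

We use a randomized version of the scan. Let $X$ and $Y$ be binary matrices of the same shapes as $U$ and $V$, with columns $x_\ell$ and $y_\ell$, and write $|X|$ for the number of ones in $X$. Define

$$
\mathcal S(X,Y)=-\frac1{2\sigma^2}\Big\|A-\sum_\ell\mu_\ell x_\ell y_\ell'\Big\|_F^2-|X|\log\frac{1-p_1}{p_1}-|Y|\log\frac{1-p_2}{p_2}.\tag{5}
$$

The decoder $\Psi(A)=(\widehat U,\widehat V)$ draws a pair with probability proportional to $e^{\mathcal S}$. This is a draw from the posterior distribution.

**Theorem 2.** *Assume (A1)–(A3) and that $\Gamma$ has a unique minimizer $J^*\ne[q]$. Let $\mathcal L$ be the set of layers in the groups outside $J^*$. Then $\Psi$ satisfies $\mathbb E\,d_{\mathcal L}\to0$.*

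Together, the two theorems give the critical signal strength.

**Corollary 3.** *Assume (A1)–(A3) with one group of strength $\beta$, and let*

$$
\beta_*^2=\frac{\sigma^2n_1n_2}{r}\,\big(e^{2R}-1\big).\tag{6}
$$

*If $\lim\beta^2/\beta_*^2>1$, then $\Psi$ has $\mathbb E\,d_{[r]}\to0$. If $\lim\beta^2/\beta_*^2<1$, then every procedure has $\mathbb E\,d_{[r]}\ge1-o(1)$.*

Up to a factor $1+o(1)$,

$$
\beta_*^2=2\sigma^2\Big[k_1\log\frac{n_1}{k_1}+k_2\log\frac{n_2}{k_2}\Big]\cdot\frac{e^{2R}-1}{2R}.
$$

The first factor is familiar from the case of one bicluster [7, 14]. The second is the exact price of overlap.

The corollary also applies to rank proportional to the dimension. Take $n_1=n_2=n$ and $k_1=k_2=pn$ with $p$ fixed, so that $r\sim Rn/(2p\log(1/p))$. For given $R$ and $s$, its conclusions hold in the limit $n\to\infty$ followed by $p\to0$. Otherwise, letting $p$ tend to zero slowly with $n$ would contradict the corollary.

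A heuristic count suggests why the layers should be fitted jointly. If one layer is sought while the others are treated as noise, the noise variance is $\sigma^2(1+s)$. The condition for one bicluster then reads $R<s/(2(1+s))$, which never holds for $R\ge1/2$. Theorem 2 allows any $R$ when the noise is small enough.

The proof has two parts. The first shows that the posterior entropy of the layers in $\mathcal L$ is $o(n_1n_2)$. We isolate the largest part of $(U,V)$ that the data nearly determine, and prove that the remainder supplies each new column with its full share of Gaussian entropy. Below capacity, that is more entropy than the remainder has. The second part excludes the possibility that a few unrelated factorizations explain the data equally well.

## 4 Mutual information and denoising

**Theorem 4.** *Under (A1)–(A3),*

$$
\frac{I(U,V;A)}{n_1n_2}\longrightarrow\min_{J\subset[q]}\Gamma(J).
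$$

*If the minimizer $J^*$ is unique, then the mean matrix $M=A-\Delta$ satisfies*

$$
\frac{\mathbb E\|M-\mathbb E[M\mid A]\|_F^2}{n_1n_2}\longrightarrow\frac{\sigma^2s_{J^*}}{1+s_{J^*}}.
$$

Thus the localized layers contribute no error in the limit. The lost layers contribute exactly as much as independent Gaussian entries of the same variance would.

## 5 Discussion

Our results concern a vanishing Hamming fraction. We have not proved exact recovery of every row and column, which is the criterion used in [17]. We also have not treated $R=0$, very unbalanced shapes, or layers with their own row and column effects. For a fixed density $p$, our results locate the threshold only up to an error that vanishes as $p\to0$.

The decoder takes exponential time. How many overlapping layers can be localized efficiently remains open.

## 6 Appendix: Proofs of the main results

Set $\sigma=1$, $n=n_1$, $k=k_1$, $p=p_1$, $L=\log(1/p)$ and $N=n_1n_2$. The assumptions give

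$$
L\to\infty,\qquad r_g\asymp\frac N{kL},\qquad \mu_\ell^2k\asymp L,\qquad \frac rn\to\infty,\qquad rk=o(N).
$$

It suffices to prove each limit along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely. In particular, $\theta=\lim k_1/(k_1+k_2)\in(0,1)$ exists. Group $g$ has entropy $(\theta R_g+o(1))N$ in $U$ and $((1-\theta)R_g+o(1))N$ in $V$.

We identify binary arrays with their supports and use two counting bounds. First, if a binary array has $d$ entries and $w$ ones in expectation, the entropies of its entries sum to at most $w\log(ed/w)$. Second, any random $X\subset U$ has $H(X\mid U)\le\mathbb E|U|\log2=O(rk)$. The standard facts (S1)–(S6) are listed in Section 8.

### 6.1 An inequality common to the three theorems

**Lemma 5.** *Along a subsequence, there are random arrays $U^*\subset U$ and $V^*\subset V$ with $H(U^*,V^*\mid A)=o(N)$ and the following property. If $\mathcal G$ and $X\subset U$ are further random variables with $I(U;\mathcal G\mid A)=o(N)$ and $H(X\mid\mathcal G)=o(N)$, then $\mathbb E|X\setminus U^*|=o(rk)$. The same holds for $V$ and $V^*$.*

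*Proof.* Let $w_n(b)$ be the supremum of $\mathbb E(|X|+|Y|)/(rk)$ over all random $X\subset U$ and $Y\subset V$ with $H(X,Y\mid A)\le bN$. Along a subsequence, $w_n(b)\to w(b)$ for all rational $b>0$. A diagonal argument gives $(U^*,V^*)$ with conditional entropy $o(N)$ and normalized expected size tending to $w(0+)$. No sequence with conditional entropy $o(N)$ has a larger limiting size.

For $X$ as in the statement,

$$
H(X\mid A)\le H(X\mid\mathcal G)+I(U;\mathcal G\mid A)+H(X\mid U)=o(N).
$$

Hence $(U^*\cup X,V^*)$ is such a sequence, and the claim follows. ∎

Let $\varphi_g\in[0,1]$ be the limit of the expected size of $U\setminus U^*$ in group $g$, divided by $r_gk_1$. Define $\psi_g$ in the same way from $V\setminus V^*$. Put

$$
\widehat C(\varphi)=\int_0^1C\big(s_{\{g:\varphi_g>z\}}\big)\,dz .
$$

**Proposition 6.**

$$
\liminf\frac{I(U,V;A)}N\ \ge\ \sum_gR_g\big(1-\theta\varphi_g-(1-\theta)\psi_g\big)+\max\{\widehat C(\varphi),\widehat C(\psi)\}.
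$$

*Proof.* By transposition it suffices to treat $\widehat C(\varphi)$. Fix $\epsilon>0$.

We first make the noise independent of $(U^*,V^*)$. We have

$$
I(\Delta;U,V,U^*,V^*)\le H(U^*,V^*\mid U,V)=O(rk).
$$

Applying (S3) conditionally gives a standard Gaussian matrix $\Delta_1$, independent of $(U,V,U^*,V^*)$, with $\mathbb E\|\Delta_1-\Delta\|_F^2=O(rk)$. Let $\Delta_2$ be a fresh standard Gaussian matrix, and set

$$
W=\Delta_1-\Delta+\sqrt\epsilon\,\Delta_2,\qquad B=A+W .
$$

The noise in $B$ is i.i.d. $\mathcal N(0,1+\epsilon)$ and independent of $(U,V,U^*,V^*)$. By (S1), $I(U,V,U^*,V^*,A;W)=o(N)$. Therefore

$$
H(U,V\mid A)\le H(U,V\mid B,U^*,V^*)+o(N).\tag{7}
$$

Let $B_j$ be column $j$ of $B$. Let $Z_j$ and $Z_j^*$ be row $j$ of $V$ and of $V^*$, so that $Z_j$ is the set of layers containing column $j$. Put $\mathcal F_j=(U^*,Z^*_{<j},B_{<j})$. The chain rule gives

$$
\begin{aligned}
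I(U;Z_j^*,B_j\mid\mathcal F_j)&=I(U;Z_j,Z_j^*,B_j\mid\mathcal F_j)-I(U;Z_j\mid\mathcal F_{j+1})\\
&\ge I(U;B_j\mid\mathcal F_j,Z_j)-H(Z_j\mid Z_j^*)+H(Z_j\mid U,\mathcal F_{j+1}).
\end{aligned}
$$

The left sides sum to $H(U\mid U^*)-H(U\mid B,U^*,V^*)$. The last terms on the right sum to at least $H(V\mid U,B,U^*,V^*)$. Thus

$$
H(U,V\mid B,U^*,V^*)\le H(U\mid U^*)+\sum_jH(Z_j\mid Z_j^*)-\sum_jI(U;B_j\mid\mathcal F_j,Z_j).\tag{8}
$$

By the first counting bound, the first two terms total at most $N\sum_gR_g(\theta\varphi_g+(1-\theta)\psi_g)+o(N)$. The third is bounded by the following lemma, proved in Section 7.2.

**Lemma 7.** $\displaystyle\liminf\frac1N\sum_jI(U;B_j\mid\mathcal F_j,Z_j)\ge\frac{\widehat C(\varphi)}{1+2\epsilon}$.

Combine this with (7), (8) and $H(U,V)/N\to\sum_gR_g$, and let $\epsilon\to0$. ∎

For a matching upper bound, fix $J$ and reveal the groups outside $J$. The remaining signal has variance $s_J+o(1)$ per entry, so (S1) gives $I(U,V;A)\le N\Gamma(J)+o(N)$.

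In Proposition 6, bound the maximum below by $\theta\widehat C(\varphi)+(1-\theta)\widehat C(\psi)$. This yields

$$
\liminf\frac{I(U,V;A)}N\ge\int_0^1\Big[\theta\,\Gamma(\{g:\varphi_g>z\})+(1-\theta)\,\Gamma(\{g:\psi_g>z\})\Big]dz .
$$

Comparing the two bounds, we obtain

$$
I(U,V;A)/N\to\min_J\Gamma(J).\tag{9}
$$

If the minimizer is unique, both level sets must equal $J^*$ for almost every $z$. In that case

$$
\varphi_g=\psi_g=\mathbb 1\{g\in J^*\}.\tag{10}
$$

### 6.2 Proof of Theorem 1

For each $\ell$, intersect $K_1^\ell$ with the member of $\Phi(A)$ that overlaps it most. The resulting array $X\subset U$ has

$$
H(X\mid A)\le r(\log N+3k\log2)=o(N).
$$

Lemma 5 with $\mathcal G=A$ gives $\mathbb E|X\setminus U^*|=o(rk)$. By (10), $U^*$ has $o(rk)$ ones in expectation in the groups of $J^*$. This proves the theorem.

For the second half of Corollary 3, note that $|\widehat K\triangle K|\ge|K|-|\widehat K\cap K|$. Apply the theorem to the estimated sets of size at most $3k_a$. A larger estimated set has $|\widehat K\triangle K|\ge|K|$ whenever $|K|\le3k_a/2$, and this holds for all layers with probability tending to one. The first half of the corollary is Theorem 2. ∎

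### 6.3 Proof of Theorem 2

In this subsection $U,V,\widehat U,\widehat V$ are restricted to the layers in $\mathcal L$, and $r=|\mathcal L|$. Let $M$ and $\widehat M$ be the corresponding sums of layers. After subtracting a constant from $A$, we have $A=M+\Xi$, where $\Xi$ is the centered sum of $\Delta$ and the lost layers. It is independent of $(U,V)$.

The joint law of these variables is invariant under permutations of the rows of $A$ and under permutations of its columns. The law of $(U,V,\widehat U,\widehat V,A)$ is also invariant under exchanging $(U,V)$ with $(\widehat U,\widehat V)$.

By (10) and the first counting bound, $H(U,V\mid A)=o(N)$. By (9), the lost layers carry information at least $NC(s_{J^*})-o(N)$ given $(U,V)$. In terms of differential entropy,

$$
h(\Xi)\ge\frac N2\log\big(2\pi e(1+s_{J^*})\big)-o(N).\tag{11}
$$

Each entry of $\Xi$ has variance $1+s_{J^*}+o(1)$. Hence

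$$
\sum_{i,j}h(\Xi_{ij})-h(\Xi)=o(N).\tag{12}
$$

**Step 1: $U$ nearly determines $\widehat U$.** Let $j_0=\lceil(1-\epsilon)n_2\rceil$. For small fixed $\epsilon$, the first $j_0$ columns form a model that satisfies (A1)–(A3) and has the same unique minimizer. So

$$
H(\widehat U\mid A_{\le j_0})=H(U\mid A_{\le j_0})=o(N).
$$

By exchangeability of the columns, $\iota_j=I(A_j;\widehat U,A_{<j}\mid U)$ is nondecreasing in $j$. Also $I(A_j;A_{<j}\mid U)\le I(\Xi_j;\Xi_{<j})$, and these terms sum to $o(N)$ by (12). Thus

$$
\sum_{j>j_0}\iota_j\le H(\widehat U\mid A_{\le j_0})+o(N)=o(N).
$$

Monotonicity now gives $I(\widehat U;A\mid U)\le\sum_j\iota_j=o(N)$. Since $H(\widehat U\mid A)=o(N)$, this argument and its transpose show that

$$
H(\widehat U\mid U)+H(\widehat V\mid V)=o(N).\tag{13}
$$

**Step 2: the two mean matrices agree.** By (13), $h(A\mid U,V,\widehat U,\widehat V)\ge h(\Xi)-o(N)$. So (11) and (S1) give

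$$
\mathbb E\|A-\tfrac12(M+\widehat M)\|_F^2\ge N(1+s_{J^*})-o(N).
$$

By the parallelogram law, the left side equals $\mathbb E\|\Xi\|_F^2-\frac14\mathbb E\|M-\widehat M\|_F^2$. By symmetry, every entry therefore satisfies

$$
\mathbb E(M_{ij}-\widehat M_{ij})^2=o(1).\tag{14}
$$

**Step 3: decoupling a row from a column.** Superscripts on matrices denote rows. Uniformly in $i$,

$$
H(\widehat U^{<i}\mid U^{<i})\le H(\widehat U^{<i}\mid\widehat V,A^{<i})+I(\widehat U,U^{\ge i};V,\widehat V,A^{<i}\mid U^{<i})=o(N).\tag{15}
$$

Indeed, the first term equals $H(U^{<i}\mid V,A^{<i})$, which is at most $H(U\mid A)+I(\Xi^{<i};\Xi^{\ge i})=o(N)$. The second is at most the left side of (13), because $U^{\ge i}$ is independent of $(U^{<i},V,A^{<i})$. The same bound holds for $V$.

Let $x^i=(U^i,\widehat U^i)$ and $y^j=(V^j,\widehat V^j)$, both in $\{0,1\}^{2r}$. By (13) and the independence of $U$ and $V$,

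$$
\sum_{i,j}I(x^i;y^j\mid x^{<i},y^{<j})=I(U,\widehat U;V,\widehat V)=o(N).
$$

We can therefore fix $i=o(n)$ and $j=o(n)$ such that $x=x^i$, $y=y^j$ and $\mathcal P=(x^{<i},y^{<j})$ satisfy $I(x;y\mid\mathcal P)=o(1)$.

By (13) and (15),

$$
I(U^{\ge i};\mathcal P)\le H(\widehat U^{<i}\mid U^{<i})+H(\widehat V\mid V)=o(N).
$$

The rows of $U^{\ge i}$ are independent, and they are exchangeable given $\mathcal P$. Hence $I(U^i;\mathcal P)=o(n)$. By symmetry the same holds for $\widehat U^i$, $V^j$ and $\widehat V^j$.

Index the true and estimated layers together by $a\in[2r]$, with row and column sets $K_1^a$ and $K_2^a$. Put $\omega_a=\mu_\ell$ for true layer $\ell$, and $\omega_a=-\mu_\ell$ for estimated layer $\ell$. Let $\Sigma=p_1p_2\sum_a\omega_a^2\asymp1$. Note that $\omega_a^2\asymp1/(rp_1p_2)\to0$. By (14) and Chebyshev's inequality,

$$
\sum_a\omega_ax_ay_a=o_P(1),\qquad\sum_a\omega_a^2x_ay_a=\Sigma+o_P(1).\tag{16}
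$$

From now on we take $x$ and $y$ to be conditionally independent given $\mathcal P$, with their original conditional laws. By Pinsker's inequality, (16) remains true.

Under the original law, define

$$
O^1_{ab}=\frac{\mathbb E[\,|K_1^a\cap K_1^b|\mid\mathcal P]}{k_1},\qquad O^2_{ab}=\frac{\mathbb E[\,|K_2^a\cap K_2^b|\mid\mathcal P]}{k_2}.
$$

Let $\kappa$ be the largest of the numbers $\big||K_e^a|/k_e-1\big|$ and $|K_e^a\cap K_e^b|/k_e$, where $e\in\{1,2\}$ and $a\ne b$ are both true or both estimated. Chernoff's bound gives $\mathbb E\kappa\to0$. So $\mathbb E[\kappa\mid\mathcal P]=o(1)$ on a $\mathcal P$-measurable event $\mathcal E$ of probability $1-o(1)$. On $\mathcal E$, exchangeability of the rows from $i$ onwards gives

$$
\mathbb E[x_a\mid\mathcal P]\le(1+o(1))p_1,\qquad\mathbb E[x_ax_b\mid\mathcal P]\le(1+o(1))p_1O^1_{ab},\tag{17}
$$

and likewise for $y$.

**Step 4: a covariance identity.** Given $\mathcal P$, apply Lemma 9 of Section 7.1 separately to $x$ and $y$. This gives variables $\Omega$ and $\Omega'$ such that $(x,\Omega)$ and $(y,\Omega')$ are conditionally independent. Let $\bar x=\mathbb E[x\mid\mathcal P,\Omega]$ and $\bar y=\mathbb E[y\mid\mathcal P,\Omega']$.

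Each half of $x$ has independent coordinates. With $\iota=I(x;\Omega\mid\mathcal P)$, Lemma 9(i) and Step 3 give

$$
3\iota\le\sum_aI(x_a;\mathcal P,\Omega)\le I(U^i;\mathcal P,\Omega)+I(\widehat U^i;\mathcal P,\Omega)\le2\iota+o(n).
$$

Hence $\sum_a\mathbb E\,\mathrm{kl}(\bar x_a,p_1)=o(n)=o(rp_1L)$. By (S2), the coordinates with $\bar x_a>\sqrt{p_1}$ contribute $o(rp_1)$ to $\mathbb E\sum_a\bar x_a$.

Let $\Lambda_1=\{a:p_1^2\le\bar x_a\le\sqrt{p_1}\}$. Define $\Lambda_2$ from $\bar y$ and $p_2$ in the same way, and put $\Lambda=\Lambda_1\cap\Lambda_2$. For $S\subset[2r]$, let $T_S=\sum_{a\in S}\omega_a^2\bar x_a\bar y_a$. Conditional independence and (17) give $T_{\Lambda^c}=o_P(1)$ and $T_\Lambda=O_P(1)$. The second part of (16) then gives $T_\Lambda\ge\Sigma-o_P(1)$.

Given $(\mathcal P,\Omega,\Omega')$, take independent copies $x^\circ,y^\circ$ of $x,y$, and put

$$
D_S=\sum_{a\in S}\omega_a(x_a-x_a^\circ)(y_a-y^\circ_a).
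$$

Apply Lemma 9(iii) first in $x$, and then to $\sum_{a\in S}\omega_a^2\bar x_ay_a$. This shows that

$$
\mathbb E[D_S^4\mid\mathcal P,\Omega,\Omega']=O\big((T_S+\max_a\omega_a^2)^2\big).
$$

Applying (16) four times gives $D_{[2r]}=o_P(1)$. The moment bound gives $D_{\Lambda^c}=o_P(1)$, so $D_\Lambda=o_P(1)$. Since the conditional fourth moment of $D_\Lambda$ is $O_P(1)$, its conditional second moment is $o_P(1)$.

For $a,b\in\Lambda_1$, let $c_{ab}=\mathbb P(x_a=1\mid x_b=1,\mathcal P,\Omega)-\bar x_a$. Define $d_{ab}$ from $y$ in the same way. The bound on the second moment says that

$$
\sum_{a,b\in\Lambda}\omega_a\omega_b\,\bar x_b\bar y_b\,c_{ab}d_{ab}=o_P(1).\tag{18}
$$

The diagonal terms sum to $(1-o(1))T_\Lambda$. So the absolute values of the off-diagonal terms sum to at least $\Sigma-o_P(1)$.

**Step 5: only shared layers can cancel the diagonal.** For $b\in\Lambda_1$, Lemma 9(ii), applied to the law conditioned on $x_b=1$, gives

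$$
\sum_{a\in\Lambda_1}\mathrm{kl}(\bar x_a+c_{ab},\bar x_a)\le3\log(1/\bar x_b)\le6L .
$$

Call $c_{ab}$ *large* if $c_{ab}\ge p_1^{1/4}$. By (S2), for each $b$ and large $n$,

$$
\sum_{a:\ c_{ab}\text{ large}}c_{ab}\le30,\qquad\sum_{a:\ c_{ab}\text{ not large}}c_{ab}^2\le24Lp_1^{1/4}=o(1).
$$

The analogous bounds hold for $d_{ab}$. By Cauchy–Schwarz, the terms of (18) in which $c_{ab}$ or $d_{ab}$ is not large have total absolute value $o_P(1)$.

Define

$$
\alpha^1_{ab}=p_1^{-1}\,\mathbb E\big[\bar x_bc_{ab}\mathbb 1\{a,b\in\Lambda_1,\ c_{ab}\text{ large}\}\mid\mathcal P\big],
$$

and define $\alpha^2_{ab}$ from $y$. Taking expectations and using conditional independence,

$$
p_1p_2\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{a\ne b}|\omega_a\omega_b|\,\alpha^1_{ab}\alpha^2_{ab}\Big]\ge\Sigma-o(1).\tag{19}
$$

On $\mathcal E$, (17) gives $\sum_a\alpha^e_{ab}\le31$ and $\alpha^e_{ab}\le(1+o(1))O^e_{ab}$ for $e=1,2$.

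Fix $\delta>0$, and call $a\ne b$ *matched* if $\min(O^1_{ab},O^2_{ab})>\delta$. Unmatched pairs contribute $O(\delta)$ to (19). On $\mathcal E$, a matched pair consists of one true and one estimated layer. Moreover, for any $d$ layers $b$ of the opposite kind to $a$, Bonferroni's inequality gives

$$
\sum_bO^e_{ab}\le1+(1+d^2)\,\mathbb E[\kappa\mid\mathcal P].
$$

So $a$ has at most $2/\delta$ matches, and their values $O^e_{ab}$ sum to at most $1+o(1)$.

Let $\rho_a\le1+o(1)$ be the maximum of $(O^1_{ab}O^2_{ab})^{1/2}$ over $b$ of the opposite kind. By Cauchy–Schwarz, the sum of $O^1_{ab}O^2_{ab}$ over the matches of $a$ is at most $(1+o(1))\rho_a$. Using $|\omega_a\omega_b|\le(\omega_a^2+\omega_b^2)/2$ in (19), we get

$$
p_1p_2\sum_a\omega_a^2\,\mathbb E[\mathbb 1_{\mathcal E}\rho_a]\ge\Sigma-O(\delta)-o(1).
$$

The weights $p_1p_2\omega_a^2$ are comparable and sum to $\Sigma$, and $\delta$ is arbitrary. Hence the average of $\mathbb E[\mathbb 1_{\mathcal E}\rho_a]$ tends to one.

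Assign to each true layer $a$ an estimated layer that attains $\rho_a$. The expected total size of the symmetric differences is $o(rk)$. When $\kappa$ is small, the assignment is injective on the layers whose row error is at most $k/4$. These are all but $o(r)$ layers in expectation. Extending the assignment to a permutation gives $\mathbb E\,d_{\mathcal L}\to0$. ∎

### 6.4 Proof of Theorem 4

The first claim is (9). Multiplying the signal by $\sqrt z$ replaces each $s_g$ by $zs_g$. By (S4), the normalized mutual information is concave in $z$, and its derivative at $z=1$ is half the normalized squared error. Its limit is $\min_J[\sum_{g\notin J}R_g+C(zs_J)]$. When $J^*$ is unique, this limit has derivative $s_{J^*}/(2(1+s_{J^*}))$ at $z=1$. Derivatives of convergent concave functions converge wherever the limit is differentiable. ∎

## 7 Appendix: Technical proofs

### 7.1 Two decompositions

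The first decomposition is the partition of [12], stated for random sets.

**Lemma 8.** *Let $S$ be a random subset of $[n]$ of size at most $d$, and let $\delta\in(0,1)$. There are a positive integer $\Omega$, determined by $S$, and deterministic sets $Q_1,Q_2,\dots$ such that $Q_\Omega\subset S$, $\mathbb E\,\Omega\le\delta^{-d}$, and*

$$
\mathbb P(E\subset S\setminus Q_\Omega\mid\Omega)\le\delta^{|E|}\quad\text{for every }E\subset[n].
$$

*Proof.* At stage $w$, condition on the values of $S$ not yet assigned. Choose an inclusion-maximal set $Q_w$ whose conditional probability of lying in $S$ is at least $\delta^{|Q_w|}$. Assign $\Omega=w$ to the remaining values that contain $Q_w$. Maximality gives the displayed bound. Each stage removes at least a fraction $\delta^d$ of the remaining probability, which bounds $\mathbb E\,\Omega$. ∎

We call $Q_\Omega$ the *core* of $S$.

**Lemma 9.** *For every random $x\in\{0,1\}^d$ there is a finite-valued variable $\Omega$ with the following properties. Here $\nu$ is any of the conditional laws of $x$ given $\Omega$, $\bar x$ is its mean, and $\nu_a$ is its $a$-th marginal.*

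*(i) $3I(x;\Omega)\le\sum_aI(x_a;\Omega)$.*

*(ii) $\sum_a\mathrm{KL}(\nu'_a\|\nu_a)\le3\,\mathrm{KL}(\nu'\|\nu)$ for every law $\nu'$.*

*(iii) $\|\langle w,x-\bar x\rangle\|_{L^4(\nu)}\le c\,\big(\|w\|_\infty+(\sum_aw_a^2\bar x_a)^{1/2}\big)$ for all $w\in\mathbb R^d$, where $c$ is an absolute constant.*

*Proof.* Let $F(\nu)=\sum_aH(\nu_a)-3H(\nu)$. Among all ways of writing the law of $x$ as a finite mixture, choose one that minimizes the average of $F$. One exists because the convex hull of the graph of $F$ is compact. Let $\Omega$ be the mixture index. Comparison with the trivial mixture gives (i).

For (ii), we may assume that $\nu'$ is supported within the support of $\nu$. For small $z$, split $\nu=z\nu'+(1-z)\nu''$. The average of $F$ on this component changes by

$$
z\Big[3\,\mathrm{KL}(\nu'\|\nu)-\sum_a\mathrm{KL}(\nu'_a\|\nu_a)\Big]+O(z^2),
$$

and this must be nonnegative.

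By (ii) and the variational formula in (S2),

$$
\log\mathbb E_\nu e^{\langle w,x-\bar x\rangle}\le\frac13\sum_a\log\mathbb E_\nu e^{3w_a(x_a-\bar x_a)}.
$$

The right side is $O(\sum_aw_a^2\bar x_a)$ when $\|w\|_\infty\le1$. Rescaling $\pm w$ gives (iii). ∎

### 7.2 Proof of Lemma 7

Order the groups so that $\varphi_1\le\dots\le\varphi_q$. Fix a constant $T>1$. In this proof, $o(\cdot)$ refers to the limit $n\to\infty$ followed by $T\to\infty$, with $\epsilon$ fixed. We work with one column $j$, write $\mathcal F=\mathcal F_j$ and $Z=Z_j$, and put $\tilde u_\ell=u_\ell-p\mathbf 1$.

**Step 1: listing the layers of the column.** Let $m_g=\lfloor r_gp_2\rfloor$ and $m=\sum_gm_g\asymp n/L$. In each group, add or delete uniformly chosen layers to turn its intersection with $Z$ into a set of size $m_g$. Order this set uniformly at random, and concatenate the groups to obtain $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$. Write $g(t)$ for the group and $\mu_{(t)}$ for the height of $\ell_t$. Both are deterministic.

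The list is independent of $U$, but it need not be independent of $(U,\mathcal F)$. Let $\gamma_j=I(Z_j;U,\mathcal F_j)$. Since the noise in $B$ is independent,

$$
\gamma_j\le H(Z_j)-H(Z_j\mid U,U^*,Z_{<j},Z^*_{<j}).
$$

Expand $H(V,V^*\mid U,U^*)\ge H(V)-H(U^*\mid U)$ by the chain rule. This gives

$$
\sum_j\gamma_j\le H(U^*\mid U)+\sum_jH(Z_j^*\mid Z_j)=O(rk)=O(n_2m).\tag{20}
$$

Let $\pi_t$ be the conditional law of $\ell_t$ given $(U,\mathcal F,\ell_{<t})$. Unconditionally, the list is sampled uniformly without replacement within each group. Hence

$$
\sum_t\mathbb E\log\big(r_{g(t)}\pi_t(\ell_t)\big)\le\gamma_j+m .
$$

The negative part of each logarithm has mean at most one. By (20) and Markov's inequality, $\mathbb P(r_{g(t)}\pi_t(\ell_t)>T)=O(1/\log T)$ on average over $j$ and $t$.

Call $U$ *regular* if $|K_1^\ell|\le2k$ for all $\ell$ and, for every group $g$ and all weights $w_\ell\in[0,1]$ on that group,

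$$
\Big\|\sum_\ell w_\ell\tilde u_\ell\Big\|\le Tr_g\sqrt p,\qquad\Big\|\sum_\ell w_\ell\big(\tilde u_\ell\tilde u_\ell'-p(1-p)I\big)\Big\|_F\le Tr_g\Big(\sqrt p+\frac k{\sqrt r}\Big).\tag{21}
$$

In both sums the summands have covariance operators of norm $O(p)$. Their mean squared norms are $O(k)$ and $O(k^2)$ respectively. By (S6) and the inequalities of Markov and Chernoff, $U$ is regular with probability $1-o(1)$.

Let $b_t=1$ if $U$ is regular and $r_{g(t)}\pi_t(\ell_t)\le T$, and let $b_t=0$ otherwise. Then $\mathbb P(b_t=0)=o(1)$ on average over $j$ and $t$.

**Step 2: replacing the column by a martingale.** Put

$$
\xi_t=b_t\tilde u_{\ell_t},\qquad P_t=(b_t,u_{\ell_t}),\qquad\mathcal G_t=(\mathcal F,\ell_{\le t},P_{\le t}).
$$

Note that $\mathcal G_t$ is a function of $(U,\mathcal F,\ell_{\le t})$. Apply (21) conditionally on $(U,\mathcal F,\ell_{<t})$, and then average. We obtain

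$$
\|\mathbb E[\xi_t\mid\mathcal G_{t-1}]\|\le T^2\sqrt p,\qquad\operatorname{Cov}(\xi_t\mid\mathcal G_{t-1})\preceq pI+E_t,
$$

where $\|E_t\|_F\le T^2(\sqrt p+k/\sqrt r)=o(k/\sqrt n)$.

Let $\Pi_t$ project onto the eigenvectors of this covariance with eigenvalue at most $(1+\epsilon)p$. By Weyl's inequality, the other eigenvalues sum to at most $(1+1/\epsilon)\sqrt n\|E_t\|_F=o(k)$. So the martingale differences $\eta_t=\Pi_t(\xi_t-\mathbb E[\xi_t\mid\mathcal G_{t-1}])$ satisfy

$$
\|\eta_t\|^2\le4k,\qquad\operatorname{Cov}(\eta_t\mid\mathcal G_{t-1})\preceq(1+\epsilon)pI,\qquad\mathbb E\|\xi_t-\eta_t\|^2=o(k).\tag{22}
$$

Let $\mathbf e=\sum_{\ell\in Z}\mu_\ell\tilde u_\ell-\sum_t\mu_{(t)}\eta_t$. It is the sum of four vectors, whose mean squared norms we bound in turn.

- The layers added or deleted in Step 1 give $O(L\sqrt m)$, since $(Z,\boldsymbol\ell)$ is independent of $U$.
- The layers with $b_t=0$ give $O(Lm)\,(m^{-1}\sum_t\mathbb P(b_t=0))^{1/2}$. This follows from Cauchy–Schwarz and (S5), applied to the matrix with columns $\tilde u_{\ell_t}$.
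- The conditional means give $O(\max_\ell\mu_\ell^2\,m^2T^4p)=O(T^4n/L)$.
- The parts removed by the $\Pi_t$ are martingale differences, and give $o(Lm)$.

Thus $\mathbb E\|\mathbf e\|^2=o(n)$ on average over $j$.

Subtract $p\sum_{\ell\in Z}\mu_\ell\mathbf 1$ from $B_j$. Then add $-\mathbf e$ and fresh $\mathcal N(0,\epsilon I)$ noise. The result is

$$
Y=\sum_t\mu_{(t)}\eta_t+G,\qquad G\sim\mathcal N(0,(1+2\epsilon)I),
$$

with $G$ independent of $(U,\mathcal F,Z,\boldsymbol\ell)$. Let $P=(P_1,\dots,P_m)$. By (S1) and data processing,

$$
I(U;B_j\mid\mathcal F,Z)\ge I(P;Y\mid\mathcal F,Z,\boldsymbol\ell)-\frac{\mathbb E\|\mathbf e\|^2}{2\epsilon}.
$$

Expand $H(P,\boldsymbol\ell,Z\mid\mathcal F)$ in the order $\ell_1,P_1,\ell_2,P_2,\dots,Z$. The terms for $\boldsymbol\ell$ and $Z$ sum to at least $H(\boldsymbol\ell,Z\mid U,\mathcal F)$. Therefore

$$
H(P\mid\mathcal F,Z,\boldsymbol\ell)\ge\sum_tH(P_t\mid\mathcal G_{t-1},\ell_t)-\gamma_j .
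$$

Also $H(P\mid\mathcal F,Z,\boldsymbol\ell,Y)\le\sum_tH(P_t\mid\mathcal G_{t-1},\ell_t,Y)$. Combining these bounds with (20),

$$
\sum_jI(U;B_j\mid\mathcal F_j,Z_j)\ge\sum_j\sum_tI(P_t;Y\mid\mathcal G_{t-1},\ell_t)-o(N).\tag{23}
$$

**Step 3: removing the core of a layer.** Apply Lemma 8, with $d=2k$ and $\delta=L^{-9}$, to the law of $K_1^{\ell_t}$ given $(\mathcal G_{t-1},\ell_t)$ and $b_t=1$. Let $\Omega_t$ be the index, and let $S_t$ be $K_1^{\ell_t}$ with its core removed. If $b_t=0$, put $\Omega_t=0$ and $S_t=\emptyset$. We claim that

$$
\frac1{n_2}\sum_j\mathbb E|S_t|\ge\varphi_{g(t)}k-\varepsilon_t,\qquad\text{where }\varepsilon_t\ge0\text{ and }\frac1m\sum_t\varepsilon_t=o(k).\tag{24}
$$

Let $f_\ell$ be the number of ones of $U\setminus U^*$ in layer $\ell$. Positions within a group are exchangeable, and layer $\ell$ lies in $|K_2^\ell|$ of the sets $Z_j$. Since $|K_2^\ell|/k_2\to1$ in mean square,

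$$
\frac1{n_2}\sum_j\mathbb Ef_{\ell_t}=\varphi_{g(t)}k+o(k).
$$

The event $b_t=0$ costs $o(k)$ on average. The event $\Omega_t>L\delta^{-2k}$ has probability at most $1/L$, so it also costs $o(k)$. It remains to bound the number of core elements outside $U^*$ when neither event occurs.

For this, define an array $X\subset U$. For each $\ell$ in group $g(t)$, use the partition associated with $(\mathcal G_{t-1},\ell_t=\ell,b_t=1)$. If it assigns $K_1^\ell$ an index at most $L\delta^{-2k}$, let layer $\ell$ of $X$ be the corresponding core. Leave all other layers empty. Then

$$
H(X\mid\mathcal G_{t-1})\le r\log(1+L\delta^{-2k})=O(rk\log L)=o(N),
$$

and

$$
I(U;\mathcal G_{t-1}\mid A)\le I(U;W\mid A)+H(U^*,V^*\mid A)+O(m\log r+mkL)=o(N).
$$

Lemma 5 gives $\mathbb E|X\setminus U^*|/(rk)\to0$ for each fixed $T$. This is uniform in $(j,t)$, since we may apply the lemma to the worst pair for each $n$.

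Given $(U,\mathcal F,\ell_{<t})$, each event $\{\ell_t=\ell,\ b_t=1\}$ has probability at most $T/r_{g(t)}$. So the expected number of core elements in question is at most $(T/r_{g(t)})\,\mathbb E|X\setminus U^*|=o(k)$. This proves (24).

**Step 4: the information carried by one layer.** Let $\mathcal H=(\mathcal G_{t-1},\ell_t,b_t,\Omega_t)$ and $\mu=\mu_{(t)}$, and put

$$
\tau_t=1+2\epsilon+(1+\epsilon)p\sum_{t'>t}\mu_{(t')}^2 .
$$

For a set $S\subset[n]$, define the score

$$
f(S)=\frac\mu{\tau_t}\Big\langle\mathbf 1_S,\ Y-\sum_{t'<t}\mu_{(t')}\eta_{t'}\Big\rangle-\frac{\mu^2|S|}{2\tau_t}.
$$

Given $\mathcal G_t$, the vector $G+\sum_{t'>t}\mu_{(t')}\eta_{t'}$ is centered, with covariance at most $\tau_tI$. Also $\langle\mathbf 1_{S_t},\xi_t\rangle=(1-p)|S_t|$. By (22),

$$
\mathbb Ef(S_t)=\frac{\mu^2\,\mathbb E|S_t|}{2\tau_t}+o(L),\qquad\mathbb Ef(S_t)^2=O(L^2).
$$

In particular, capping $f(S_t)$ at $L^2$ lowers its mean by only $O(1)$.

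Now let $S$ have the law of $S_t$ given $\mathcal H$, conditionally independently of everything else. We show that

$$
\mathbb E\,e^{\min(f(S),L^2)}=O(1).\tag{25}
$$

Fix a vector $w$ with $\|w\|^2\le4k$. At most $64kL^4$ of its coordinates exceed $1/(4L^2)$ in absolute value. If $S$ contains at most $h=k/(16L^4)$ of these coordinates, then

$$
|\langle\mathbf 1_S,w\rangle|\le\frac{2k}{4L^2}+2\sqrt{kh}=\frac k{L^2}.
$$

By Lemma 8 and a union bound, $S$ contains more with probability at most $(1024\,eL^8\delta)^h\le e^{-h}$. Hence the event

$$
\mathcal A=\big\{|\langle\mathbf 1_S,\eta_{t'}\rangle|\le k/L^2\text{ for all }t'\ge t\big\}
$$

fails with probability at most $me^{-h}$. Since $k\gg\log^6n$, its complement contributes at most $me^{L^2-h}=o(1)$ to (25).

Put $\zeta_{t'}=\mu\mu_{(t')}\langle\mathbf 1_S,\eta_{t'}\rangle/\tau_t$. On $\mathcal A$ we have $|\zeta_{t'}|\le\lambda$ for all $t'\ge t$, with a deterministic $\lambda=O(1/L)$. Every real $\zeta$ satisfies $e^\zeta\mathbb 1\{\zeta\le\lambda\}\le1+\zeta+e^\lambda\zeta^2/2$. For $t'>t$, (22) therefore gives

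$$
\mathbb E\big[e^{\zeta_{t'}}\mathbb 1\{\zeta_{t'}\le\lambda\}\mid\mathcal G_{t'-1},S\big]\le\exp\Big(\frac{e^\lambda\mu^2\mu_{(t')}^2(1+\epsilon)p|S|}{2\tau_t^2}\Big).
$$

Iterating this bound and integrating out $G$,

$$
\mathbb E\big[e^{f(S)}\mathbb 1_{\mathcal A}\mid\mathcal G_t,S\big]\le\exp\Big(\lambda+(e^\lambda-1)\frac{\mu^2|S|}{2\tau_t}\Big)=O(1).
$$

This proves (25). Now apply the variational formula in (S2) to the laws of $(\mathcal H,S_t,Y)$ and $(\mathcal H,S,Y)$, with the capped score. It gives

$$
I(P_t;Y\mid\mathcal G_{t-1},\ell_t)\ge I(S_t;Y\mid\mathcal H)\ge\frac{\mu_{(t)}^2\,\mathbb E|S_t|}{2\tau_t}-o(L).\tag{26}
$$

**Step 5: summation.** Since $mL\asymp n$ and $k=np$, the bounds (23), (24) and (26) give

$$
\frac1N\sum_jI(U;B_j\mid\mathcal F_j,Z_j)\ge\frac1{2(1+2\epsilon)}\sum_t\frac{\varphi_{g(t)}\,p\mu_{(t)}^2}{1+p\sum_{t'>t}\mu_{(t')}^2}-o(1).
$$

The increments $p\mu_{(t)}^2$ tend to zero, and their sum over group $g$ tends to $s_g$. The right side is thus a Riemann sum, with limit

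$$
\frac1{1+2\epsilon}\sum_g\varphi_g\Big[C\big(s_{\{g,\dots,q\}}\big)-C\big(s_{\{g+1,\dots,q\}}\big)\Big]=\frac{\widehat C(\varphi)}{1+2\epsilon}.
$$

The last equality is summation by parts, using $\varphi_1\le\dots\le\varphi_q$. ∎

## 8 Appendix: Collection of standard results

**(S1) Gaussian bounds [10].** If $G$ is standard Gaussian and independent of $(X,w,\mathcal Y)$, then $I(X;w+\sqrt\epsilon\,G\mid\mathcal Y)\le\mathbb E\|w\|^2/(2\epsilon)$. For $X\in\mathbb R^d$ and any function $f$,

$$
h(X\mid\mathcal Y)\le\frac d2\log\Big(\frac{2\pi e}d\,\mathbb E\|X-f(\mathcal Y)\|^2\Big).
$$

**(S2) Relative entropy.** The Donsker–Varadhan formula states that $\log\mathbb E_\nu e^f=\sup_{\nu'}\{\mathbb E_{\nu'}f-\mathrm{KL}(\nu'\|\nu)\}$. The divergence $\mathrm{kl}(a,b)$ of Bernoulli($a$) from Bernoulli($b$) satisfies

$$
\mathrm{kl}(a,b)\ge a\Big(\log\frac ab-1\Big),\qquad\mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2\max(a,b)}.
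$$

**(S3) Transportation [25].** Every random vector $X$ with law $\nu$ can be coupled with a standard Gaussian vector $G$ so that $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

**(S4) Information and squared error [13].** If $X$ has finite variance and $G$ is an independent standard Gaussian vector, then $z\mapsto I(X;\sqrt zX+G)$ is concave. Its derivative is $\frac12\mathbb E\|X-\mathbb E[X\mid\sqrt zX+G]\|^2$.

**(S5) Operator norm [3].** Let $X$ be an $n\times m$ matrix, $m\le n$, with independent centered entries bounded by one and of variance at most $p$. Then $\mathbb E\|X\|_{\mathrm{op}}^4=O((np+\log n)^2)$.

**(S6) Weighted sums.** For i.i.d. centered vectors $X_1,\dots,X_d$ in a Euclidean space,

$$
\mathbb E\max_{w\in[0,1]^d}\Big\|\sum_\ell w_\ell X_\ell\Big\|\le d\,\|\operatorname{Cov}X_1\|_{\mathrm{op}}^{1/2}+2\big(d\,\mathbb E\|X_1\|^2\big)^{1/2}.
$$

The maximum equals $\sup_{\|z\|\le1}\sum_\ell\langle z,X_\ell\rangle_+$, so the bound follows from symmetrization and the contraction principle [20].
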